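# The Exact Q-linear Convergence Factor of the $s$-Step Steepest Descent Method in the Euclidean Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

For strictly convex quadratic functions, Yuan estimated the largest factor by which one steepest descent step with exact line search can multiply the Euclidean error. We determine this factor exactly for the $s$-step steepest descent method, that is, for $s$ conjugate gradient steps in exact arithmetic, for every $s\ge1$ and every condition number $\kappa>1$. It is the reciprocal of the value of an explicit function at its unique saddle point, and it is attained in dimension $s+1$. We also give a closed-form bound, which for $s=1$ is smaller than Yuan's, and sharp asymptotic formulae as $s/\sqrt\kappa\to0$ and as $s/\sqrt\kappa\to\infty$.

**Keywords:** $s$-step steepest descent, conjugate gradients, Euclidean error, Q-linear factor.

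## 1 Introduction

The $s$-step steepest descent method, or optimum $s$-gradient method (Forsythe, 1968), minimizes

$$f(x)=g^Tx+\tfrac12x^THx,\qquad x\in\mathbb R^n, \tag{1.1}$$

where $H$ is symmetric positive definite, by the iteration

$$x_{k+1}=\operatorname{argmin}\big\{f(x):\ x\in x_k+\operatorname{Span}\{g_k,Hg_k,\dots,H^{s-1}g_k\}\big\},\qquad g_k=\nabla f(x_k). \tag{1.2}$$

The case $s=1$ is the method of Cauchy (1847). In general, one iteration of (1.2) consists of $s$ steps of the conjugate gradient method. We work in exact arithmetic and write $x^*=-H^{-1}g$ and $e_k=x_k-x^*$.

Suppose that the condition number of $H$ is at most $\kappa$, where $\kappa>1$. In the norm $\|e\|_H=\sqrt{e^THe}$ the best possible estimate is classical (Meinardus, 1963):

$$\frac{\|e_{k+1}\|_H}{\|e_k\|_H}\le\frac1{T_s\big(\frac{\kappa+1}{\kappa-1}\big)}\le2q^s,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}. \tag{1.3}$$

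Here $T_s$ is the Chebyshev polynomial of degree $s$. Greenbaum (1979) found the worst case in this norm for a given spectrum.

Our subject is the Euclidean factor

$$R_s(\kappa)=\sup\frac{\|e_{k+1}\|_2}{\|e_k\|_2}, \tag{1.4}$$

where the supremum is over all $n$, all such $H$ and all $e_k\ne0$. Hestenes and Stiefel (1952) proved that the Euclidean error decreases, and (1.3) gives the textbook estimate $R_s(\kappa)\le2\sqrt\kappa\,q^s$. For $s=1$, Yuan (2010) expressed (1.4) through the positive root of a cubic and deduced

$$\frac{\kappa-1}{\kappa+1}<R_1(\kappa)<\frac{\kappa-1}{\kappa+1/\sqrt{2\kappa}}. \tag{1.5}$$

He also gave a starting point for which the ratio exceeds the left-hand side at every odd iteration. For example, when $\kappa=2$ the three numbers in (1.5) are $0.3333$, $0.3468$ and $0.4$.

The Euclidean rate of steepest descent is also the subject of an earlier note by Knyazev and Skorokhodov (1988). We have not seen its text, so for $s=1$ we compare only with (1.5). Other measures of progress for $s=1$ are treated by Nocedal et al. (2002) and de Klerk et al. (2017). For the limiting directions of (1.2), see Akaike (1959), Forsythe (1968) and Colbrook et al. (2026). Chen and Persson (2026) compare the Euclidean error of conjugate gradients with the smallest error available in the same Krylov subspace, and obtain a factor of order $\sqrt\kappa$. We know of no determination of (1.4) for $s\ge2$.

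We find $R_s(\kappa)$ for all $s$ and $\kappa$, and show that it can be attained at every odd iteration. Both inequalities in (1.5) are extended to all $s$. For $s=1$ the new upper bound replaces $1/\sqrt{2\kappa}$ by the larger number $\sqrt{2\kappa-1}/\kappa$, which cannot be increased by as much as $1/(4\kappa^2)$. In the example above it gives $0.3489$. We also prove that

$$1-R_s(\kappa)\sim\frac s\kappa\coth\frac{\log(\kappa/s^2)}{4s}\quad\Big(\frac s{\sqrt\kappa}\to0\Big),\qquad R_s(\kappa)\sim2C(\kappa)q^s\quad\Big(\frac s{\sqrt\kappa}\to\infty\Big),$$

where $C(\kappa)$ is explicit and tends to $8/(3\sqrt3)$ as $\kappa\to\infty$.

Section 2 reduces the problem to $s+1$ eigenvalues, and Section 3 solves it when these are fixed. The worst eigenvalues are located in Section 4, and the resulting value is estimated in Section 5. Section 6 contains the main theorems, and Section 7 some closing remarks.

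## 2 Reformulation

Let $P_s$ be the space of real polynomials of degree at most $s$. Let $\lambda_i$ be the distinct eigenvalues of $H$, and let $z_i$ be the squared length of the projection of $e_k/\|e_k\|_2$ onto the $i$th eigenspace. Call $\lambda_i$ *active* if $z_i>0$.

We have $e_{k+1}=p(H)e_k$ for some $p\in P_s$ with $p(0)=1$. Such a polynomial describes the step (1.2) if and only if the new gradient is orthogonal to the search space, that is,

$$\sum_i\lambda_iz_i\,p(\lambda_i)r(\lambda_i)=0\qquad\text{for all }r\in P_s\text{ with }r(0)=0. \tag{2.1}$$

In that case

$$\frac{\|e_{k+1}\|_2^2}{\|e_k\|_2^2}=\sum_ip(\lambda_i)^2z_i. \tag{2.2}$$

Clearly $e_{k+1}=0$ exactly when at most $s$ eigenvalues are active. If $e_{k+1}\ne0$, then at least $s+1$ of the numbers $z_ip(\lambda_i)$ are nonzero, since otherwise we could choose $r$ in (2.1) so that exactly one nonzero term remains. Thus $e_{k+1}\neq0$ implies $e_{k+2}\ne0$, as Forsythe (1968) observed.

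Assume $e_{k+1}\ne0$ and keep $p$ fixed. Maximizing (2.2) over $z\ge0$, subject to $\sum z_i=1$ and (2.1), is a feasible linear program with $s+1$ equality constraints. It has a solution with at most $s+1$ positive components. By (2.1), $p$ still describes the step from this solution. The optimal value is positive, so exactly $s+1$ components are positive.

It therefore suffices to consider errors with exactly $s+1$ active eigenvalues. Yuan (2010) used a linear programming argument of this kind to pass from three eigenvalues to two.

## 3 The $(s+1)$-Dimensional Subspace Case

Let the active eigenvalues be $0<\mu_0<\dots<\mu_s$, and put

$$\ell_i=\ell_i(\mu)=\prod_{j\ne i}\frac{\mu_j}{|\mu_j-\mu_i|}.$$

These numbers also appear in the formula of Greenbaum (1979). Lagrange interpolation gives

$$r(0)=\sum_{i=0}^s(-1)^i\ell_i\,r(\mu_i),\qquad r\in P_s. \tag{3.1}$$

For $0<a<\mu_0$ define

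$$v_a(\lambda)=\frac{2\sqrt{a(\lambda-a)}}{\lambda},\qquad \Phi(a,\mu)=\sum_{i=0}^s\ell_i\,v_a(\mu_i). \tag{3.2}$$

Note that $v_a(\lambda)\le1$, with equality only at $\lambda=2a$. The function $\Phi$ is strictly concave in $a$, and

$$\frac{\partial\Phi}{\partial a}=\sum_{i=0}^s\frac{\ell_i(\mu_i-2a)}{\mu_i\sqrt{a(\mu_i-a)}}. \tag{3.3}$$

This derivative is positive for $a\le\mu_0/2$ and tends to $-\infty$ as $a\to\mu_0$. Hence $\Phi(\cdot,\mu)$ has a unique maximizer.

**Lemma 3.1.** *Among errors with active eigenvalues $\mu_0,\dots,\mu_s$, the largest value of $\|e_{k+1}\|_2/\|e_k\|_2$ is $1/\max_a\Phi(a,\mu)$. It is attained for $z_i=\ell_iv_a(\mu_i)/\Phi(a,\mu)$, where $a$ is the maximizer. For every error with these active eigenvalues, $e_{k+2}$ is a positive multiple of $e_k$.*

*Proof.* By (2.1), for every $r\in P_s$,

$$\sum_i\mu_iz_ip(\mu_i)r(\mu_i)=\gamma\,r(0),\qquad\text{where }\gamma=\sum_i\mu_iz_ip(\mu_i)^2>0.$$

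Comparison with (3.1) gives $\mu_iz_ip(\mu_i)=(-1)^i\gamma\ell_i$. Hence

$$w_i:=(-1)^i\ell_i\,p(\mu_i)=\frac{\gamma\ell_i^2}{\mu_iz_i}>0,\qquad\sum_iw_i=p(0)=1. \tag{3.4}$$

Every positive vector $w$ with sum one arises in this way, namely from $z_i\propto\ell_i^2/(\mu_iw_i)$. By (2.2) and (3.4),

$$\frac{\|e_{k+1}\|_2^2}{\|e_k\|_2^2}=\frac ND,\qquad N=\sum_i\frac{w_i}{\mu_i},\quad D=\sum_i\frac{\ell_i^2}{\mu_iw_i}.$$

For $0<a<\mu_0$, the Cauchy–Schwarz inequality yields

$$\Phi(a,\mu)^2=4a\left(\sum_i\sqrt{\frac{\ell_i^2}{\mu_iw_i}}\,\sqrt{w_i\Big(1-\frac a{\mu_i}\Big)}\right)^2\le4a(1-aN)D\le\frac DN. \tag{3.5}$$

Now let $a$ be the maximizer and choose $w_i\propto\ell_i/\sqrt{\mu_i-a}$. The first inequality in (3.5) becomes an equality. The vanishing of (3.3) says that $2aN=1$, so the second becomes an equality too. This $w$ corresponds to the stated $z$.

The last assertion is due to Forsythe (1968), and follows quickly from (3.4). Mark the quantities of the next iteration by a hat. Then $\hat z_i\propto p(\mu_i)^2z_i\propto w_i/\mu_i$, so $\hat w_i\propto\ell_i^2/w_i$. Thus $p(\mu_i)\hat p(\mu_i)=w_i\hat w_i/\ell_i^2$ is a positive constant. $\square$

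For a given $H$ with at least $s+1$ distinct eigenvalues, the exact factor is therefore the largest value of $1/\max_a\Phi(a,\mu)$ over all choices of $s+1$ of them. Since $\Phi$ is unchanged when $a$ and $\mu$ are scaled together, we may take $\mu_0=1$, and we obtain

$$\frac1{R_s(\kappa)}=\inf_{\mu\in\mathcal S}\ \max_{0<a<1}\Phi(a,\mu),\qquad\mathcal S=\{\mu:\ 1=\mu_0<\mu_1<\dots<\mu_s\le\kappa\}. \tag{3.6}$$

## 4 The Worst Eigenvalues

We first minimize over $\mu$ with $a$ fixed, and it is useful to allow a general weight. Let $v$ be continuous and positive on $[1,\kappa]$, let $\beta>0$, and put

$$F(\mu)=\beta\ell_0+\sum_{i=1}^s\ell_i\,v(\mu_i),\qquad\mu\in\mathcal S.$$

For $\mu\in\mathcal S$, let $r_\mu\in P_s$ be the interpolant defined by

$$r_\mu(1)=\beta,\qquad r_\mu(\mu_i)=(-1)^iv(\mu_i)\quad(1\le i\le s).$$

It has $s$ simple zeros $\theta_i\in(\mu_{i-1},\mu_i)$, and $F(\mu)=r_\mu(0)$ by (3.1). We call $\mu$ *extremal* if $|r_\mu|\le v$ on $[\theta_1,\kappa]$.

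The next lemma is a variant of the alternation theorems of Chebyshev type (see Karlin and Studden, 1966). Its special feature is that nothing is required on $(1,\theta_1)$.

**Lemma 4.1.** *$F$ attains its minimum on $\mathcal S$, and its minimizers are exactly the extremal points.*

*Proof.* For all $j\ne i$ we have $\ell_i\ge\kappa^{1-s}/|\mu_j-\mu_i|$. So the sublevel sets of $F$ are compact, and a minimizer exists.

Let $\mu'\in\mathcal S$ be obtained from $\mu$ by moving a single node $\mu_i$, $i\ge1$, to a point $\lambda$. Applying (3.1) to $r_\mu$ at the nodes $\mu'$ gives

$$F(\mu')-F(\mu)=\ell_i(\mu')\big(v(\lambda)-(-1)^ir_\mu(\lambda)\big). \tag{4.1}$$

Put $\theta_{s+1}=\kappa$. Every $\lambda\in[\theta_i,\theta_{i+1}]$ is an allowed position for $\mu_i$, and $(-1)^ir_\mu=|r_\mu|$ on this interval. Hence every minimizer is extremal.

Now let $\mu$ and $\tilde\mu$ be extremal, labelled so that $\theta_1\le\tilde\theta_1$, and put $d=r_{\tilde\mu}-r_\mu$. Since $\tilde\mu_i>\theta_1$ for $i\ge1$, we have

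$$d(1)=0,\qquad d(\theta_1)\ge0,\qquad(-1)^id(\tilde\mu_i)\ge0\quad(1\le i\le s).$$

The divided difference of $d$ at the $s+2$ points $1<\theta_1<\tilde\mu_1<\dots<\tilde\mu_s$ is zero, and all its terms have the same sign. So $d$ vanishes at all these points, and $d\equiv0$. Thus $F$ has the same value at all extremal points, and this value is its minimum. $\square$

For $0<a<1$ define $m(a)=\min_{\mu\in\mathcal S}\Phi(a,\mu)$. The minimum exists by Lemma 4.1 with $v=v_a$ and $\beta=v_a(1)$.

**Lemma 4.2.** *Let $r\in P_s$ have $s$ simple zeros $\theta_1<\dots<\theta_s$ in $(1,\kappa)$. If $r(1)>0$ and $|r|\le v_a$ on $\{1\}\cup[\theta_1,\kappa]$, then $r(0)\le m(a)$.*

*Proof.* Choose $\mu_i\in(\theta_i,\theta_{i+1})$ for $1\le i\le s$, where $\theta_{s+1}=\kappa$. Choose $\varepsilon>0$ smaller than all $|r(\mu_i)|$ and than the minimum of $v_a$ on $[1,\kappa]$. Put $\beta=r(1)$, and let $v=\varepsilon$ on $[1,\theta_1]$ and $v=\max\{\varepsilon,|r|\}$ on $[\theta_1,\kappa]$.

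For these data $r=r_\mu$ and $\mu$ is extremal, so $r(0)=\min F$ by Lemma 4.1. Since $\beta\le v_a(1)$ and $v\le v_a$, we have $F\le\Phi(a,\cdot)$ on $\mathcal S$. $\square$

**Lemma 4.3.** *The system*

$$\mu_s=\kappa,\qquad\frac{\partial\Phi}{\partial\mu_i}=0\quad(1\le i<s),\qquad\frac{\partial\Phi}{\partial a}=0 \tag{4.2}$$

*has exactly one solution $(a^*,\mu^*)$ in $(0,1)\times\mathcal S$. It satisfies $a^*>1/2$ and*

$$\Phi(a,\mu^*)<\Phi(a^*,\mu^*)<\Phi(a^*,\mu)\qquad\text{for }a\ne a^*,\ \mu\ne\mu^*. \tag{4.3}$$

*Proof.* Fix $a$, and take $v=v_a$ and $\beta=v_a(1)$. For $\mu\in\mathcal S$ let $\psi=\log(|r_\mu|/v_a)$. Then

$$\psi'=\sum_j\frac1{\lambda-\theta_j}+\frac1\lambda-\frac1{2(\lambda-a)},\qquad\psi''=-\sum_j\frac1{(\lambda-\theta_j)^2}-\frac1{\lambda^2}+\frac1{2(\lambda-a)^2}.$$

For $\lambda>\theta_1$ we have $0<\lambda-\theta_1<\lambda-a$. Hence $\psi$ is strictly concave on $(\theta_i,\theta_{i+1})$ for $i<s$, and strictly increasing on $(\theta_s,\kappa]$. As $\psi(\mu_i)=0$, the point $\mu$ is extremal if and only if $\mu_s=\kappa$ and $\psi'(\mu_i)=0$ for $1\le i<s$.

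By (4.1), $\partial\Phi/\partial\mu_i=-\ell_iv_a(\mu_i)\psi'(\mu_i)$. So the first two conditions in (4.2) characterize the minimizers of $\Phi(a,\cdot)$. The proof of Lemma 4.1 shows that all minimizers share the same polynomial, and hence the same $\psi$. Since $\psi$ has only one maximum point in each of the intervals above, there is only one minimizer. We denote it by $\mu(a)$.

When $a$ stays in a compact subset of $(0,1)$, the lower bound for $\ell_i$ used in Lemma 4.1 keeps $\mu(a)$ in a compact subset of $\mathcal S$. By uniqueness, $\mu(a)$ is continuous. Therefore

$$G(a)=\frac{\partial\Phi}{\partial a}\big(a,\mu(a)\big)$$

is continuous, and it is positive on $(0,1/2]$. For $a>1/2$ we use $\ell_0>1$ in the first term of (3.3) and $\mu_i-2a<\mu_i-a$ in the others. This gives

$$G(a)\le\frac{1-2a}{\sqrt{a(1-a)}}+\frac{m(a)}{2a}.$$

The function $m$ is bounded because $v_a\le1$. So $G(a)\to-\infty$ as $a\to1$, and $G$ has a zero $a^*\in(1/2,1)$. With $\mu^*=\mu(a^*)$ this solves (4.2).

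Every solution of (4.2) satisfies (4.3), by strict concavity in $a$ and uniqueness of the minimizer in $\mu$. If $(a',\mu')$ is also a solution, then

$$\Phi(a^*,\mu^*)\le\Phi(a^*,\mu')\le\Phi(a',\mu')\le\Phi(a',\mu^*)\le\Phi(a^*,\mu^*),$$

and (4.3) forces $(a',\mu')=(a^*,\mu^*)$. $\square$

Write $M=\Phi(a^*,\mu^*)$. It follows from (3.6) and (4.3) that

$$\frac1{R_s(\kappa)}=M=m(a^*),\qquad\text{and}\qquad m(a)<M\quad\text{for }a\ne a^*. \tag{4.4}$$

## 5 Estimates of the Saddle Value

By (4.4), any choice of nodes bounds $M$ from above, and any polynomial as in Lemma 4.2 bounds it from below. We shall use that $v_a(\lambda)\le2/\sqrt\lambda$ for $0<a<1$. We also use that $v_{1/2}(\lambda)=\sqrt{2\lambda-1}/\lambda$ is decreasing on $[1,\infty)$, with $v_{1/2}(1)=1$ and $v_{1/2}(\lambda)\ge1/\sqrt\lambda$.

For $y>1$ put

$$\xi(\lambda)=y-\frac{y+1}{\kappa-1}(\lambda-1),\qquad c=1+(\kappa-1)\frac{y-1}{y+1}. \tag{5.1}$$

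Then $1<c<\kappa$, and $\xi$ maps $[c,\kappa]$ onto $[-1,1]$. Moreover $\xi(1)=y$ and $\xi(0)=(\kappa y+1)/(\kappa-1)$.

**Lemma 5.1.** *Let $y>1$ be defined by $T_s(y)=\kappa/\sqrt{2\kappa-1}$. Then*

$$\Big(\frac\kappa{\kappa-1}\Big)^s<\frac{T_s\big(\frac{\kappa y+1}{\kappa-1}\big)}{T_s(y)}<M<T_s\Big(\frac{\kappa+1}{\kappa-1}\Big).$$

*Proof.* The polynomial $r=T_s(\xi)/T_s(y)$ has $r(1)=1$ and $s$ simple zeros $\theta_j\in(c,\kappa)$. Hence

$$r(0)=\prod_j\frac{\theta_j}{\theta_j-1}>\Big(\frac\kappa{\kappa-1}\Big)^s.$$

On $[c,\kappa]$ we have $|r|\le1/T_s(y)=v_{1/2}(\kappa)\le v_{1/2}$. Lemma 4.2 and (4.4) give $r(0)\le m(1/2)<M$.

For the last inequality, let $\mu$ consist of the $s+1$ extreme points of $T_s\big((\kappa+1-2\lambda)/(\kappa-1)\big)$ in $[1,\kappa]$. Then $M\le\Phi(a^*,\mu)<\sum_i\ell_i$, and the sum equals $T_s\big((\kappa+1)/(\kappa-1)\big)$ by (3.1). $\square$

**Lemma 5.2.** *Let $L=\log(\sqrt\kappa/s)$. As $L\to\infty$, uniformly in $s\ge1$,*

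$$M-1=\Big(1+O\Big(\frac{\log L}L\Big)\Big)\frac s\kappa\coth\frac L{2s}.$$

*Proof.* For $\Lambda>0$ put $h=\Lambda/(2s)$ and take $y=\cosh2h$ in (5.1). Then

$$c=1+(\kappa-1)\tanh^2h,\qquad\xi'=-\frac{2\cosh^2h}{\kappa-1}.$$

If $r(1)=1$ and all zeros $\theta_j$ of $r$ are real and greater than $1$, then

$$1+\sigma\le r(0)\le e^\sigma,\qquad\text{where }\sigma=-r'(1)=\sum_j\frac1{\theta_j-1}. \tag{5.2}$$

Throughout the proof, $L$ is larger than a suitable absolute constant.

*Upper bound.* Take $\Lambda=L-1$ and $r=T_s(\xi)/\cosh\Lambda$, so that $r(1)=1$. Define $\mu_i>c$ by $\xi(\mu_i)=\cos(i\pi/s)$ for $1\le i\le s$. Since $s\tanh h\ge\tanh sh$,

$$\sqrt c\ge\sqrt\kappa\tanh h\ge e^L\tanh(\Lambda/2)\ge2\cosh\Lambda.$$

Thus $v_{a^*}(\mu_i)\le2/\sqrt c\le(-1)^ir(\mu_i)$ for $i\ge1$. Also $v_{a^*}(1)\le r(1)$. By (3.1) and (5.2), $M\le\Phi(a^*,\mu)\le r(0)\le e^\sigma$, where

$$\sigma=\frac{s\tanh\Lambda\,\coth h}{\kappa-1}\le\frac{s\coth h}{\kappa-1}. \tag{5.3}$$

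The last expression is $O(e^{-2L})$, because $\coth h\le1+1/h$.

*Lower bound.* Take $\Lambda=L+3\log L$. Let $W\in P_s$ be the Chebyshev polynomial of the fourth kind,

$$W(\cos\omega)=\frac{\sin(s+\frac12)\omega}{\sin(\omega/2)}=1+2\sum_{j=1}^s\cos j\omega,$$

and put $r=W(\xi)/W(y)$. This polynomial has $s$ simple zeros in $(c,\kappa)$, and $r(1)=1$.

For $\lambda\in[c,\kappa]$ write $\xi(\lambda)=\cos\omega$, so that $\lambda=c+(\kappa-c)\sin^2(\omega/2)$. Using $c\le1+\kappa h^2$ and $s^2\le\kappa$, we find

$$\lambda W(\xi)^2\le c(2s+1)^2+\kappa\le9s^2+\tfrac94\kappa\Lambda^2+\kappa\le4\kappa\Lambda^2.$$

On the other hand,

$$W(y)\ge\sum_{j=1}^se^{j\Lambda/s}\ge\frac{s(e^\Lambda-1)}\Lambda=\frac{\sqrt\kappa L^3-s}\Lambda\ge2\sqrt\kappa\,\Lambda.$$

Hence $|r|\le1/\sqrt\lambda\le v_{1/2}$ on $[c,\kappa]$. Lemma 4.2 and (5.2) give $M\ge1+\sigma$. Differentiating $W(\cosh2h)=\sinh((2s+1)h)/\sinh h$, we obtain

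$$\sigma=\frac{\coth h}{2(\kappa-1)}\Big((2s+1)\coth\big((2s+1)h\big)-\coth h\Big)\ge\Big(1-\frac1\Lambda\Big)\frac{s\coth h}{\kappa-1}. \tag{5.4}$$

In both cases $\Lambda/L=1+O(\log L/L)$. Since $\coth h$ decreases and $h\coth h$ increases, the ratio $\coth h/\coth(L/(2s))$ lies between $1$ and $L/\Lambda$. The lemma now follows from (5.3), (5.4) and $\kappa\ge e^{2L}$. $\square$

For large $s$, with $q$ as in (1.3), define

$$C_t=\frac{(1+t)(q^2+t)}{2q\sqrt t},\qquad C(\kappa)=\min_{t>0}C_t. \tag{5.5}$$

The minimum is attained at the positive root $t^*$ of $3t^2+(1+q^2)t-q^2$. This quadratic has the value $q(1-q)^2/3>0$ at $t=q/3$, so $t^*<q/3$. Moreover

$$1<C(\kappa)\le C_{q^2/3}=\frac2{\sqrt3}\Big(1+\frac{q^2}3\Big)<\frac8{3\sqrt3}.$$

As $\kappa\to\infty$ we have $t^*\to1/3$, and hence $C(\kappa)\to8/(3\sqrt3)$.

**Lemma 5.3.** *Let $u=q^s$. For all $s\ge1$ and $\kappa>1$,*

$$\frac{(1-u)^2}{(1+u)^2}\le2C(\kappa)\,u\,M\le(1+u)^2.$$

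*Proof.* We use the Bernstein–Szegő construction of weighted Chebyshev polynomials (see Achieser, 1956). Put

$$\lambda(\zeta)=\frac{(1-q\zeta)(1-q/\zeta)}{(1-q)^2}.$$

Then $\lambda(q)=0$, and $\lambda(e^{\mathrm i\omega})$ increases from $1$ to $\kappa$ for $0\le\omega\le\pi$. Each $a\in(0,1)$ equals $\lambda(b)$ for one $b\in(q,1)$. On the unit circle $\lambda(\zeta)-a=(q/b)|1-b\zeta|^2/(1-q)^2$, and so

$$v_a(\lambda(\zeta))=K\frac{|1-b\zeta|}{|1-q\zeta|^2},\qquad K=\frac2b\sqrt{q(b-q)(1-bq)}.$$

Let $t=q(b-q)/(1-bq)$, which runs over $(0,q)$ as $a$ runs over $(0,1)$. From $1-bq=(1-q^2)/(1+t)$ and $bq=(q^2+t)/(1+t)$ we get

$$\frac{K(1-bq)}{(1-q^2)^2}=\frac1{C_t}. \tag{5.6}$$

Define

$$E(\zeta)=K(1-b\zeta)\Big(\sum_{j=0}^{s-1}(q\zeta)^j\Big)^2,\qquad r(\lambda(\zeta))=\tfrac12\big(\zeta^{-s}E(\zeta)+\zeta^sE(1/\zeta)\big).$$

As $E$ has degree $2s-1$, we have $r\in P_s$. On the unit circle,

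$$(1-u)^2v_a\le|E|\le(1+u)^2v_a,\qquad r=|E|\cos(s\omega-\arg E).$$

The polynomial $E$ has no zeros in the closed unit disc and is positive on $[-1,1]$. So the phase $s\omega-\arg E$ passes continuously from $0$ to $s\pi$ on $[0,\pi]$. Consequently there is $\mu\in\mathcal S$ such that $(-1)^ir=|E|$ at $\mu_i$ for $0\le i\le s$. In particular, $r$ has $s$ simple zeros in $(1,\kappa)$. Formula (3.1) at these nodes, and Lemma 4.2 applied to $r/(1+u)^2$, give

$$(1-u)^2m(a)\le r(0)\le(1+u)^2m(a). \tag{5.7}$$

Setting $\zeta=q$ and using (5.6), we find

$$r(0)=\frac1{2uC_t}\Big((1-u^2)^2-t\,s^2(1-q^2)^2q^{2s-2}\Big). \tag{5.8}$$

For $a=a^*$, (5.7) and (5.8) give $M\le(1+u)^2/(2uC(\kappa))$.

For the other inequality, choose $a$ so that $t=t^*$. The arithmetic–geometric mean inequality gives $s(1-q)q^{(s-1)/2}\le1-u$. Together with $t^*<q/3$, this shows that the subtracted term in (5.8) is at most $\frac43u(1-u)^2$. Hence $r(0)\ge(1-u)^2/(2uC(\kappa))$, and (5.7) with $M\ge m(a)$ completes the proof. $\square$

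## 6 Q-linear Convergence of the $s$-Step Method

We can now state the main result.

**Theorem 6.1.** *Let $s\ge1$ and $\kappa>1$. Let $\Phi$ be given by (3.2), let $(a^*,\mu^*)$ be the unique solution of (4.2) in $(0,1)\times\mathcal S$, and let $y>1$ satisfy $T_s(y)=\kappa/\sqrt{2\kappa-1}$. Then*

$$R_s(\kappa)=\frac1{\Phi(a^*,\mu^*)}=\min_{0<a<1}\ \min_r\ \max_{\lambda\in\{1\}\cup[\theta_1(r),\kappa]}\frac{\lambda\,|r(\lambda)|}{2\sqrt{a(\lambda-a)}}. \tag{6.1}$$

*Here $r$ ranges over the polynomials in $P_s$ with $r(0)=1$ and $s$ simple zeros in $(1,\kappa)$, and $\theta_1(r)$ is the smallest zero.*

*For every function (1.1) whose Hessian has condition number at most $\kappa$, and every $x_1$, the iterates (1.2) satisfy either $x_2=x^*$ or*

$$\frac{\|x_{k+1}-x^*\|_2}{\|x_k-x^*\|_2}\le R_s(\kappa)<\frac{T_s(y)}{T_s\big(\frac{\kappa y+1}{\kappa-1}\big)}<\Big(1-\frac1\kappa\Big)^s\qquad\text{for all }k. \tag{6.2}$$

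*For every $n\ge s+1$ there are a matrix $H$ with condition number $\kappa$ and a point $x_1$ such that*

$$\frac{\|x_{k+1}-x^*\|_2}{\|x_k-x^*\|_2}=R_s(\kappa)>\frac1{T_s\big(\frac{\kappa+1}{\kappa-1}\big)}\qquad\text{for all odd }k. \tag{6.3}$$

*Proof.* The first equality in (6.1) is (4.4). For the second, fix $a$ and $r$, and let $\eta$ be the inner maximum. Lemma 4.2 applied to $r/\eta$ gives $1/\eta\le m(a)\le M$. By Lemma 4.1, equality holds for $a=a^*$ and $r=r_{\mu^*}/M$, where $r_{\mu^*}$ is formed with $v=v_{a^*}$ and $\beta=v_{a^*}(1)$.

If $x_2\ne x^*$, the iteration never terminates, as shown in Section 2. The strict inequalities in (6.2) and (6.3) are those of Lemma 5.1.

Finally, let $H$ have the distinct eigenvalues $\mu_0^*,\dots,\mu_s^*$, with corresponding unit eigenvectors $d_0,\dots,d_s$, and take

$$x_1=x^*+\sum_{i=0}^s\sqrt{\ell_i(\mu^*)\,v_{a^*}(\mu_i^*)}\ d_i.$$

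By Lemma 3.1 the first ratio equals $1/M$, and $e_k$ is a positive multiple of $e_1$ for every odd $k$. This proves (6.3). $\square$

**Corollary 6.2.** *For every $\kappa>1$,*

$$\frac{\kappa-1}{\kappa+\frac{\sqrt{2\kappa-1}}\kappa+\frac1{4\kappa^2}}<R_1(\kappa)<\frac{\kappa-1}{\kappa+\frac{\sqrt{2\kappa-1}}\kappa}.$$

*Proof.* The upper bound is (6.2) with $s=1$. For the lower bound, $\mu^*=(1,\kappa)$ gives

$$(\kappa-1)M=\max_a\Big(2\kappa\sqrt{a(1-a)}+\frac2\kappa\sqrt{a(\kappa-a)}\Big).$$

Put $a=\frac12+\delta$. The first term is at most $\kappa-2\kappa\delta^2$. By concavity, the second is at most $\sqrt{2\kappa-1}/\kappa+\tau\delta$, where $\tau=2(\kappa-1)/(\kappa\sqrt{2\kappa-1})$. Since $\tau^2<2/\kappa$, we have $\tau\delta-2\kappa\delta^2\le\tau^2/(8\kappa)<1/(4\kappa^2)$. $\square$

**Theorem 6.3.** *(i) As $\kappa/s^2\to\infty$, uniformly in $s\ge1$,*

$$1-R_s(\kappa)=\Big(1+O\Big(\frac{\log\log(\kappa/s^2)}{\log(\kappa/s^2)}\Big)\Big)\,\frac s\kappa\coth\frac{\log(\kappa/s^2)}{4s}. \tag{6.4}$$

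*(ii) For all $s\ge1$ and $\kappa>1$, with $C(\kappa)$ given by (5.5),*

$$\frac1{(1+q^s)^2}\le\frac{R_s(\kappa)}{2C(\kappa)q^s}\le\Big(\frac{1+q^s}{1-q^s}\Big)^2. \tag{6.5}$$

*In particular, $R_s(\kappa)\sim2C(\kappa)q^s$ as $s/\sqrt\kappa\to\infty$, uniformly in $\kappa>1$.*

*Proof.* We have $1-R_s(\kappa)=(M-1)/M$. Lemma 5.2 gives $M=1+O(s^2/\kappa)$, and then (i). Lemma 5.3 gives (6.5), and the last assertion follows from $q^s\le e^{-2s/\sqrt\kappa}$. $\square$

## 7 Discussion

Theorem 6.1 extends both parts of Yuan's theorem to every $s$, with the system (4.2) in the place of his cubic equation. For $s=1$ the value (6.1) is the one he found, and the gain lies in the explicit estimate. The correction term $\sqrt{2\kappa-1}/\kappa$ in Corollary 6.2 is asymptotically exact as $\kappa\to\infty$, and it is asymptotically twice the term in (1.5).

Theorem 6.3 shows how the two norms differ. When $s/\sqrt\kappa\to0$, the bound (1.3) guarantees a relative decrease of about $2s^2/\kappa$ in the $H$-norm. By (6.4), the guaranteed Euclidean decrease is only

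$$1-R_s(\kappa)\sim\frac s\kappa\qquad\text{if }\kappa\to\infty\text{ and }s=o(\log\kappa).$$

To first order, this is no better than $s$ gradient steps whose length is the reciprocal of the largest eigenvalue. If instead $s/\log\kappa\to\infty$ and $s/\sqrt\kappa\to0$, the decrease is asymptotic to $4s^2/(\kappa\log(\kappa/s^2))$. When $s/\sqrt\kappa\to\infty$, the Euclidean factor is asymptotically $C(\kappa)$ times the $H$-norm factor, and $C(\kappa)<8/(3\sqrt3)\approx1.5396$.

When $s$ is comparable to $\sqrt\kappa$, (6.1) is still exact and (6.2) and (6.5) apply, but we have no closed asymptotic formula. Also, $R_s(\kappa)$ is the exact factor for a single iteration of (1.2). Its powers bound the error after several iterations, and we do not claim that those bounds are sharp.

## References

[1] N. I. Achieser, *Theory of Approximation*, Ungar, New York, 1956.

[2] H. Akaike, *On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method*, Ann. Inst. Statist. Math., 11 (1959) 1–16.

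[3] A. Cauchy, *Méthode générale pour la résolution des systèmes d'équations simultanées*, C. R. Acad. Sci. Paris, 25 (1847) 536–538.

[4] T. Chen and D. Persson, *Optimal near-optimality bounds for the Lanczos method for matrix functions*, arXiv:2608.07160, 2026.

[5] M. J. Colbrook, G. Stepaniants and A. Townsend, *A complete resolution of Forsythe's conjecture: consequences for restarted Krylov methods and discrete dynamics*, arXiv:2609.04659, 2026.

[6] E. de Klerk, F. Glineur and A. B. Taylor, *On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions*, Optim. Lett., 11 (2017) 1185–1199.

[7] G. E. Forsythe, *On the asymptotic directions of the s-dimensional optimum gradient method*, Numer. Math., 11 (1968) 57–76.

[8] A. Greenbaum, *Comparison of splittings used with the conjugate gradient algorithm*, Numer. Math., 33 (1979) 181–193.

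[9] M. R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards, 49 (1952) 409–436.

[10] S. Karlin and W. J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*, Interscience, New York, 1966.

[11] A. V. Knyazev and A. L. Skorokhodov, *The rate of convergence of the method of steepest descent in a Euclidean norm*, USSR Comput. Math. Math. Phys., 28(5) (1988) 195–196.

[12] G. Meinardus, *Über eine Verallgemeinerung einer Ungleichung von L. V. Kantorowitsch*, Numer. Math., 5 (1963) 14–23.

[13] J. Nocedal, A. Sartenaer and C. Zhu, *On the behavior of the gradient norm in the steepest descent method*, Comput. Optim. Appl., 22 (2002) 5–35.

[14] Y. Yuan, *A short note on the Q-linear convergence of the steepest descent method*, Math. Program., 123 (2010) 339–343.
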